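# A Sleator–Tarjan Theorem for Implicitly Coordinated Caches in Small Cell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isolated LRU cache is within a constant factor of a clairvoyant cache of half its size, on every request sequence. We study the corresponding question for base stations with overlapping cells, taking backhaul traffic as the cost. Suppose that contents have equal size, that cells are equal disks, and that no point lies in more than $d$ cells. We give a randomized policy that is $O(\log^2 d)$-competitive against the clairvoyant centralized optimum when its caches are $O(\log d)$ times larger. Base stations exchange no messages and are coordinated by one bit that users send after a miss. Neither factor depends on the number of stations, the cache size or the catalogue, and the guarantee holds even if requests react to the state of the caches. It extends to arbitrary cell shapes, with an additional logarithmic dependence on the number of coverage sets per cell. Against such adaptive requests, the memory factor is nearly optimal: every online policy with a polylogarithmic ratio, even a centralized one, needs a factor $\Omega(\log d/(\log\log d)^2)$. For deterministic policies this lower bound holds on fixed request sequences.

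## I. Introduction

Caches at the base stations (BSs) of a cellular network reduce the load on its backhaul. In a dense deployment a user can reach many BSs, so the value of a copy at one of them depends on what the others store.

Leonardi and Neglia [1] proposed to coordinate such caches *implicitly*. Under their *lazy* rule, a BS reacts only to requests that no other BS could serve, which it learns from one bit sent by the user. Their analysis rests on stochastic traffic models and two approximations. Their experiments point to something broader: on a real trace with changing popularities, reactive policies can beat a placement computed with knowledge of future request rates.

For one cache, the classical justification of reactive policies is the theorem of Sleator and Tarjan [2]. It needs no traffic model, and says that a constant factor of extra memory makes up for not knowing the future. This paper asks how much memory is needed when cells overlap, and whether BSs must communicate to make good use of it. For equal disks and adaptive requests, the factor needed for a polylogarithmic competitive ratio turns out to be $(\log d)^{1-o(1)}$, and a logarithmic factor is enough without communication.

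### A. Related work

Content placement with overlapping cells and known popularities was formulated in [3]. Distributed algorithms based on Gibbs sampling and on best responses appear in [4], [5]; they exchange information between neighbouring BSs. The policies of [6], [1] and [7] do not, and [7] proves global optimality for stationary requests under the characteristic time and exponentialization approximations. Online learning gives guarantees for arbitrary requests [8], [9]. Those works need no extra memory, but they coordinate the caches explicitly and compare with the best *static* placement.

Competitive analysis compares with a placement that changes over time. Awerbuch, Bartal and Fiat [10] obtain polylogarithmic ratios with polylogarithmic extra memory when communicating caches serve one another at metric costs. Li et al. [11] show, in a hierarchical metric, that a constant ratio requires a memory factor growing with the depth. Chrobak et al. [12] study requests that may be served only from specified cache slots, with a central controller and no extra memory.

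With unlimited caches, our problem is essentially online set cover [13], [14]. Its fractional version with capacities is a covering and packing problem of the kind solved in [15]. Randomized rounding of that solution is a natural route to polylogarithmic bounds for a central controller and a fixed request sequence, and we claim no novelty for that setting. Here no one sees a fractional solution, capacities are hard, and requests may depend on the outcome of the rounding.

Several of our tools are borrowed. Doubling weights after a mistake, and the potential used to analyze it, come from Winnow [16], [17]. The counter table is that of Misra and Gries [18]. The main lemma follows the spirit of Moser and Tardos [19] and uses the layered normal form of Cartier and Foata [20]. The lower bound is inspired by the rectangle construction of Pach and Tardos [21].

### B. Paper contribution

This paper has two main contributions.

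First, we introduce a policy called DOUBLING and analyze it without approximations (Sec. IV). For equal disks and a memory factor $O(\varepsilon^{-1}\log(d/\varepsilon))$, it pays at most $1+\varepsilon$ per miss of any benchmark and $O(\varepsilon^{-1}\log^2(d/\varepsilon))$ per insertion of that benchmark, plus the cost of filling its caches once. By comparison, the *blind* and *lazy* policies with uniform selection of the serving BS have ratio $\Omega(\sqrt d)$ with any amount of memory.

Second, we prove that this memory factor is optimal up to $(\log\log d)^2$ against adaptive requests (Sec. V). In particular, a constant memory factor forces a ratio $\exp(\Omega(\sqrt{\log d}))$. Static covering by disks has a constant integrality gap [22], so one might have expected the geometry to remove the logarithm. The construction recovers it by using time as an additional dimension.

## II. Network Operation

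There are $B$ base stations and a finite or countable catalogue of equal-size contents. A request is a pair $(I,f)$, where $f$ is a content and $I$ is the set of BSs covering the user. The request is a *hit* if some BS in $I$ stores $f$. Otherwise it is a *miss*, and $f$ is relayed over the backhaul.

The possible coverage sets $I$ form a family $\mathcal U$ of nonempty sets, fixed in advance. Each set has at most $d$ members, and each BS belongs to at most $n$ sets.

In a *disk network with overlap $d$*, the cells are closed disks of equal radius and no point of the plane lies in more than $d$ of them. Such a network has $n=O(d^2)$. Indeed, the centres of the cells meeting a given cell lie in a disk of twice the radius. That disk is covered by seven disks of the original radius, each containing at most $d$ centres, and $7d$ circles cut the plane into $O(d^2)$ pieces.

DOUBLING uses caches of size $kC$, where $k$ and $C$ are positive integers, and a parameter $q\in(0,1]$. Put
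$$\ell=\lceil\log_2 d\rceil+1 .$$
Each BS keeps a table of metadata. An entry consists of a content name, a *counter* $c\ge1$ and an integer *bonus* $g\ge0$. A content without an entry has counter $0$. An entry is *qualified* if $c+g\ge\ell$. Tables and caches start empty.

A hit changes nothing. After a miss, the user *reports* it with probability $q$, by a bit heard by all BSs in $I$. Upon a report of $(I,f)$, each BS in $I$ does the following.

1. It increases the counter of $f$ by one, creating an entry if needed. It replaces the bonus by a fresh independent draw with $\Pr(g\ge j)=2^{-j}$ for $j=0,1,\dots$
2. As long as it has more than $kC$ qualified entries, or more than $dkC$ entries in all, it performs an *ageing step*: it decreases all its counters by one and deletes the entries that reach zero.
3. It makes its cache equal to the set of qualified entries. Only $f$ may need to be fetched.

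In step 1 the entry qualifies with probability $2^{c-\ell}$. This is at most $1/d$ for a new content, and doubles with each increase of the counter. Counters never exceed $\ell$, because a content with counter $\ell$ is stored and cannot be missed in that cell.

The policy knows nothing about the topology except $d$. We do not count metadata as cache space; there are at most $d$ entries per cache slot.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $d$ | maximum size of a coverage set |
| $n$ | maximum number of coverage sets containing a BS |
| $C$, $kC$ | cache sizes of the benchmark and of the policy |
| $M$, $W$ | misses and insertions of the policy |
| $M^*$, $W^*$ | misses and insertions of the benchmark |
| $Q$, $A$ | total numbers of reports and of ageing steps |

## III. Model

### A. Requests and benchmark

The backhaul traffic of a policy is $M+W$, its number of misses plus its number of insertions. A *benchmark* serves the same requests with initially empty caches of size $C$, and has traffic $M^*+W^*$. We call $k$ the *memory factor*.

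Requests and benchmark are controlled by a *source*. Before each request, the source sees the entire past, including the policy's tables and random draws. It then updates the benchmark's caches and chooses the next request, or stops. Its number of requests is bounded by an arbitrary constant. This is the adaptive online adversary of [23]. It includes every fixed request sequence together with its clairvoyant optimal schedule.

A general *online policy* may change any cache after each request, using all past requests and its own randomness. It is *$R$-competitive* if
$$\mathbb E[M+W]\le R\,\mathbb E[M^*+W^*]+a$$
for every source, with a constant $a$ independent of the source.

### B. Uniform selection of the serving BS

In the *blind* and *lazy* policies evaluated in [1], a missed content can be inserted only at one BS, selected uniformly in $I$. RANDOM-Blind, for example, writes it into a uniformly chosen slot of that BS. The following baseline shows what uniform selection can do. Part (a) combines the arguments of [24] and [25].

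**Proposition III.1.**

*(a) If $k>d$, RANDOM-Blind satisfies $\mathbb E M\le(\mathbb E M^*+d\,\mathbb E W^*)/(1-d/k)$.*

*(b) For every $m$ there is a network of $m^2+1$ equal disks in which, with an infinite catalogue, every policy using uniform selection has ratio at least $m/2$, whatever its memory.*

*Proof.* (a) Count the pairs $(b,f)$ stored by the benchmark but not by the policy. A benchmark insertion raises this count by at most one. At a miss, the eviction raises it with probability at most $1/k$. If the benchmark hits, the insertion lowers it with probability at least $1/d$. The count starts at zero and stays nonnegative, so $(\mathbb EM-\mathbb EM^*)/d\le\mathbb EW^*+\mathbb EM/k$.

(b) Put $m$ users on a short segment. Cover each by $m$ private BSs, and all of them by one hub. This is possible because a unit disk can cut any prescribed short interval from a line. Each new content is requested once by every user, and the benchmark inserts it at the hub. The $i$-th request hits with probability at most $(i-1)/(m+1)$, so the policy misses at least $m/2$ times per content in expectation. ∎

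## IV. The DOUBLING Policy

### A. A logarithmic memory factor suffices

**Theorem IV.1.** *Let $0<\varepsilon\le1$ and suppose that*
$$k\ge\frac{40}{\varepsilon}\,\ln(4nd^2k). \tag{1}$$
*The following hold for every network with parameters $d$ and $n$, every $C$ and every source.*

*(a) With $q=1/k$,*
$$\mathbb E[M+W]\le(1+\varepsilon)\big(\mathbb EM^*+k\ell\,\mathbb EW^*\big)+kBC .$$

*(b) With $q=1$, even if the benchmark is chosen after the run,*
$$\mathbb EM\le(1+\varepsilon)\big(\mathbb EM^*+\ell\,\mathbb EW^*\big)+BC,\qquad \mathbb EW\le\frac k4\,(\mathbb EM+BC).$$

Condition (1) holds as soon as $k\ge80\,\varepsilon^{-1}\ln(160nd^2/\varepsilon)$. Taking $\varepsilon=1$ and $n=O(d^2)$ gives the planar case.

**Corollary IV.2.** *In disk networks with overlap $d\ge2$, DOUBLING is $O(\log^2d)$-competitive with a memory factor $O(\log d)$.*

Misses and insertions of the benchmark are charged separately, which matters when the benchmark misses a constant fraction of the requests. For instance, a static placement has $W^*\le BC$. On any fixed request sequence, the expected traffic of DOUBLING is therefore at most $1+\varepsilon$ times the misses of the best static placement of size $C$, plus $O(k\ell BC)$. Against an oracle that refills the caches every night, each prefetched copy adds at most $2k\ell$.

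### B. How the guarantee arises

The proof combines three lemmas. The first says that reports bring the counters closer to the benchmark, and that only ageing and benchmark insertions undo this progress. Let $Q^*$ be the number of reported requests that the benchmark also misses.

**Lemma IV.3.** *In every run, and for every benchmark, $Q\le Q^*+\ell W^*+CA$.*

We must then show that ageing is rare. Give an entry with counter $c$ the *weight* $2^{c-\ell}$. The weight of a report $(I,f)$ is the total weight of the entries for $f$ at the BSs in $I$, just before the report is processed. Let $Y$ be the sum of the weights of all reports.

**Lemma IV.4.** *$\mathbb EW\le2\,\mathbb EY+\mathbb EQ$ and $kC\,\mathbb EA\le4\,\mathbb EY+3\,\mathbb EQ$.*

The last lemma is the core of the argument. Put $L=\ln(4nd^2k)$, and note that $L>1$.

**Lemma IV.5.** *For every source,*
$$\mathbb E\exp\big(Y-LQ-3LC(A+B)\big)\le1 .$$
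*Consequently $\mathbb EY\le L\,(\mathbb EQ+3C\,\mathbb EA+3BC)$.*

If bonuses were independent of everything else, a request of weight $y$ would miss with probability at most $e^{-y}$. They are not. The source can see which BSs obtained a copy and make exactly those BSs age, so an individual report can be very heavy.

The lemma bounds the total weight instead. We let a gambler guess at random when each bonus will next be tested by a report, and bet that it will fail the test. The bets are fair, and a correct guess multiplies the capital by at least $e^Y$. The work lies in guessing so little that the logarithm of the odds is only $L$ per report and $O(LC)$ per ageing step, however large the network and the catalogue are.

The complete proofs are in Appendix I.

## V. Limits of Any Online Policy

### A. A constant memory factor is not enough

**Theorem V.1.** *There is an absolute constant $\gamma$ with the following property. For all integers $k,C\ge1$ and $R\ge2$, there are a finite catalogue and a network of $B$ equal disks, with*
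$$\ln B\le\gamma\,k\,\ln R\,\ln(kR),$$
*in which no online policy with memory factor $k$ has competitive ratio below $R$ against the adaptive sources of Sec. III. The policy may be centralized and randomized. If it is deterministic, the bound holds on fixed request sequences.*

The overlap of a network is at most $B$. Given $a$, take $R=\lfloor(\ln d)^a\rfloor+1$. If $k\le\ln d$, then $\ln R\,\ln(kR)=O_a((\ln\ln d)^2)$, which gives the first part of the next statement. The second follows by fixing $k$ and solving for $R$.

**Corollary V.2.** *Consider adaptive sources on disk networks with overlap $d\to\infty$. A ratio at most $(\ln d)^a$ on all these networks requires a memory factor $\Omega_a(\log d/(\log\log d)^2)$. With a fixed memory factor $k$, the worst-case ratio is at least $\exp(\Omega_k(\sqrt{\log d}))$.*

In the construction, users lie along a straight road and the cells cut nested intervals from it. Each BS has a random list of contents, and lists of longer intervals are redrawn more often. The benchmark stores a secret fraction of each list. The source requests only contents that appear on many lists covering the user, so the benchmark almost always hits.

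The policy must cover all such requests without knowing the secret. It can store only a small part of each list, and the short intervals are too numerous to be rearranged whenever a long one changes. The proof is in Appendix II.

### B. The ratio is at least logarithmic

The standard binary-search argument for online hitting sets [14] shows that the ratio in Corollary IV.2 is within a factor $O(\log d)$ of the best possible.

**Proposition V.3.** *For every $m$ there is a network of $2^m$ equal disks in which, with an infinite catalogue, every online policy has ratio at least $(m+1)/2$, whatever its memory.*

*Proof.* Put the BSs on a short segment, so that each dyadic interval of BSs is the coverage set of some point. For each new content, pick a uniformly random BS $b$. Request the content from the $m+1$ dyadic intervals containing $b$, longest first. The benchmark pays one insertion. Each interval is a random half of the previous one, so a copy inserted by the policy serves at most two of these requests in expectation. Hence $\mathbb EM+2\,\mathbb EW\ge m+1$ per content. ∎

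## VI. Conclusions

Overlapping caches admit a guarantee of the Sleator–Tarjan kind, and one bit per miss provides the coordination it needs. For equal disks, the price of overlap is a logarithmic memory factor. Against adaptive requests, a central controller with a polylogarithmic ratio could reduce it by at most $O((\log\log d)^2)$.

These are worst-case results for growing overlap. The constants are not optimized, and Theorem IV.1 gives no guarantee at equal cache sizes. Two questions remain open: the exact ratio, between $\log d$ and $\log^2d$, and the memory factor that randomized policies need when the request sequence is fixed in advance.

## Appendix I. The Guarantee for DOUBLING

When a report is processed, we regard all counter increases and bonus draws as taking place first. The ageing steps it triggers follow, in order of BS index. Thus all events of a run are totally ordered.

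A report adds at most $d$ to the sum of all counters, and an ageing step removes at least one. Hence $A\le dQ$, and $M$, $W$, $Q$, $A$ and $Y$ are bounded for a given source.

### A. Proof of Lemma IV.3

Let $c_{b,f}$ be the counter of $f$ at $b$. Let $\Phi$ be the sum of $\ell-c_{b,f}$ over the pairs $(b,f)$ currently stored by the benchmark. Initially $\Phi=0$, and always $\Phi\ge0$.

A benchmark insertion raises $\Phi$ by at most $\ell$. An ageing step raises it by at most $C$. Nothing else raises it. A report of a request that the benchmark hits increases a counter appearing in $\Phi$, and so lowers $\Phi$ by at least one. Therefore $Q-Q^*\le\ell W^*+CA$. ∎

### B. Proof of Lemma IV.4

Consider a report of weight $y$. Existing entries double their weight, and each new entry has weight $2^{1-\ell}\le1/d$. The updated entries thus have total weight at most $2y+1$. Each qualifies with probability equal to its new weight, and ageing never makes an entry qualified. Summing over reports gives $\mathbb EW\le2\,\mathbb EY+\mathbb EQ$.

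Define the *credit* of an entry as $\max(0,c+g-\ell+1)$. It is positive exactly when the entry is qualified. A fresh draw with counter $c\le\ell$ creates expected credit
$$\sum_{i\ge0}\Pr(g\ge\ell-c+i)=2\cdot2^{c-\ell}.$$
The expected total credit created is therefore at most $4\,\mathbb EY+2\,\mathbb EQ$.

Let $A_1$ count the ageing steps taken with more than $kC$ qualified entries. Each destroys at least $kC$ units of credit, so $kC\,\mathbb EA_1\le4\,\mathbb EY+2\,\mathbb EQ$.

Every other ageing step lowers the sum of the counters by at least $dkC$. Reports add at most $dQ$ to that sum, so $kC(A-A_1)\le Q$. Adding the two bounds proves the lemma. ∎

### C. Proof of Lemma IV.5

**Step 1: describing a run.** *Epoch* $e\ge0$ of BS $b$ is the part of the run during which $b$ has performed exactly $e$ ageing steps.

For $I\in\mathcal U$, let $w_I$ be the word listing, in time order, the BSs of $I$ that age, with one letter per ageing step. For $0\le s\le|w_I|$, *window* $(I,s)$ is the part of the run during which exactly $s$ of these steps have occurred. For $b\in I$, this window lies within epoch $e_b(I,s)$ of $b$, where $e_b(I,s)$ counts the occurrences of $b$ among the first $s$ letters of $w_I$. The total number of windows is
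$$\sum_{I\in\mathcal U}(|w_I|+1)\le n(A+B). \tag{2}$$

Let $m(I,s,f)$ be the number of reports of $(I,f)$ in window $(I,s)$. The number of reports for $f$ heard by $b$ in its epoch $e$ is
$$\nu(b,e,f)=\sum_{I\ni b}\ \sum_{s:\,e_b(I,s)=e}m(I,s,f). \tag{3}$$
This is zero if the run ends before epoch $e$.

Call two BSs *neighbours* if they are equal or share a coverage set. A BS has at most $nd$ neighbours. The *height* of an ageing step is one plus the largest height of an earlier ageing step at a neighbour, or $1$ if there is none. Let the *layer* $\Lambda_i$ be the set of BSs having an ageing step of height $i$.

Ageing steps at neighbouring BSs have distinct heights, ordered as their times. Hence $\sum_i|\Lambda_i|=A$, and the layers determine every word $w_I$. Moreover, every member of $\Lambda_{i+1}$ has a neighbour in $\Lambda_i$.

**Step 2: a random guess.** Independently of the run, draw a guess $\omega$ with two independent parts.

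For the first part, put $p=1/(2nd)$. Include each BS in $\hat\Lambda_1$ independently with probability $p$. Given $\hat\Lambda_i$, include each BS having a neighbour in it in $\hat\Lambda_{i+1}$, independently with probability $p$. The expected size at least halves at each layer, so this process ends almost surely. Define $\hat w_I$ by listing the members of $I$ layer by layer, in index order within a layer.

For the second part, put $z=e^{-L}=1/(4nd^2k)$. For every $I\in\mathcal U$, $s\ge0$ and $f$, draw independent integers with
$$\Pr\big(\hat m(I,s,f)=j\big)=(1-z)z^j,\qquad j\ge0 .$$
Define $\hat\nu$ from $\hat w$ and $\hat m$ by formula (3).

**Step 3: fair bets.** Call each draw of a bonus a *ticket*. Consider a ticket drawn by $b$ for $f$, with new counter $c$, at the $j$-th report for $f$ that $b$ hears in epoch $e$. Define its *forecast* $\hat a$ as follows.

- If $\hat\nu(b,e,f)>j$, then $\hat a=0$.
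- Otherwise, $\hat a$ is the least $a\in\{1,\dots,c-1\}$ with $\hat\nu(b,e+a,f)>0$. If there is none, the forecast is undefined.

If $\hat a$ is defined and $c-\hat a<\ell$, the *return* of the ticket is
$$\frac{\mathbf 1\{g<\ell-c+\hat a\}}{1-2^{\,c-\hat a-\ell}} .$$
In all other cases the return is $1$.

For fixed $\omega$, the forecast is determined by the run before $g$ is drawn. Each return therefore has conditional mean one. The number of tickets is bounded, so the product $Z_\omega$ of all returns satisfies
$$\mathbb E Z_\omega=1\qquad\text{for almost every }\omega. \tag{4}$$

**Step 4: good guesses.** Now fix a complete run. Call $(b,e,f)$ *live* if $f$ has an entry at $b$ at some moment of epoch $e$. Call $(I,s,f)$ *relevant* if $(I,s)$ is a window and $(b,e_b(I,s),f)$ is live for some $b\in I$. A guess is *good* if it gets all layers right and $\hat m=m$ on all relevant triples.

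We claim that a good guess has $Z_\omega\ge e^Y$.

For a good guess, $\hat\nu=\nu$ on live triples, and both vanish on epochs that do not occur. A counter decreases by only one per epoch. So, for the ticket of Step 3, every triple $(b,e+a,f)$ with $0\le a<c$ is live or belongs to an epoch that does not occur. The forecast is thus the one that the true values $\nu$ would give. It equals $a$ if the next report for $f$ heard by $b$ comes in epoch $e+a$ with $a<c$, and is undefined otherwise.

In the first case, that next report finds the entry with counter $c-a$ and the same bonus $g$. It is a miss, so $c-a+g<\ell$. The entry contributes $y=2^{c-a-\ell}<1$ to $Y$, and the return of the ticket is $1/(1-y)\ge e^y$.

In the second case, the entry is deleted or the run ends before another report. The ticket contributes nothing to $Y$, and its return is $1$.

Every contribution of an entry to $Y$ comes from exactly one ticket. Multiplying the returns proves the claim.

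**Step 5: the probability of a good guess.** We use $1-x\ge e^{-2x}$ for $0\le x\le1/2$. Guessing all layers requires $A$ inclusions and at most $B+ndA$ exclusions. Its probability is at least
$$p^A(1-p)^{B+ndA}\ge e^{-(L+1)(A+B)} .$$

No entry is deleted within an epoch, and a table never has more than $dkC+1\le2dkC$ entries. Each epoch therefore has at most $2dkC$ live contents. By (2), the number of relevant triples is at most
$$d\cdot2dkC\cdot n(A+B)=\frac{C(A+B)}{2z}.$$
Their values $m(I,s,f)$ sum to at most $Q$. They are all guessed correctly with probability at least
$$z^Q(1-z)^{C(A+B)/(2z)}\ge e^{-LQ-C(A+B)} .$$

Since $L+1+C\le3LC$, Step 4 gives, for every run,
$$\mathbb E_\omega Z_\omega\ge\exp\big(Y-LQ-3LC(A+B)\big).$$
Take the expectation over the run and use (4) and Fubini's theorem. This proves the first assertion. The second follows from Jensen's inequality. ∎

### D. Proof of Theorem IV.1

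Write $\rho=\mathbb EQ$ and $\alpha=C\,\mathbb EA$. By Lemmas IV.4 and IV.5,
$$k\alpha\le4L(\rho+3\alpha+3BC)+3\rho\le7L\rho+12L\alpha+12LBC .$$
Condition (1) says $L/k\le\varepsilon/40$, so $1-12L/k\ge0.7$. It follows that
$$\alpha\le\frac\varepsilon4\,\rho+\frac{BC}2. \tag{5}$$
Substituting in Lemma IV.5 gives $\mathbb EY\le L(2\rho+5BC)$. Lemma IV.4 then yields
$$\mathbb EW\le5L\rho+10LBC\le\frac{\varepsilon k}8\,\rho+\frac{kBC}4. \tag{6}$$
Lemma IV.3 and (5) give
$$\Big(1-\frac\varepsilon4\Big)\rho\le\mathbb EQ^*+\ell\,\mathbb EW^*+\frac{BC}2. \tag{7}$$

For (a), the decision to report is drawn after the request and the benchmark's placement are fixed. Hence $\rho=\mathbb EM/k$ and $\mathbb EQ^*\le\mathbb EM^*/k$. By (6) and (7),
$$\mathbb E[M+W]\le\frac{1+\varepsilon/8}{1-\varepsilon/4}\Big(\mathbb EM^*+k\ell\,\mathbb EW^*+\frac{kBC}2\Big)+\frac{kBC}4 .$$
The leading fraction is at most $1+\varepsilon/2\le3/2$, which proves (a).

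For (b), we have $Q=M$ and $Q^*\le M^*$ in every run, however the benchmark is chosen. The benchmark enters only through Lemma IV.3, which also holds in every run. The two bounds follow from (7) and (6). ∎

## Appendix II. Proof of Theorem V.1

### A. The network and the source

Set
$$K=\lceil1024\,k\ln(20R)\rceil,\qquad r=4RK,\qquad\beta=64rK,$$
$$F=128kKC,\qquad N=20RKC\beta^{K+1}.$$
The catalogue has $F$ contents.

Take the complete $\beta$-ary tree with levels $0,\dots,K$. Every node except the root is a BS. Each leaf also has a user, covered by the $K$ BSs on its path from the root.

To realize this network, put the users in left-to-right order on a segment of length one. Each BS must cover a set of consecutive users, and a unit disk can cut the required interval from the line. We have $B\le2\beta^K$ and $\beta=256RK^2$, so $\ln B=O(k\ln R\,\ln(kR))$.

A *round* consists of steps $t=0,\dots,\beta^K-1$. Write $t=\sum_{j=1}^Kt_j\beta^{j-1}$ in base $\beta$. A *$j$-period* is a maximal run of steps with the same digits $t_j,\dots,t_K$. There are $\beta^{K-j+1}$ of them.

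At the start of each $j$-period, the source independently draws for each BS at level $j$ a *list*: a uniformly random set of $F/K=128kC$ contents. The benchmark stores there an independent, uniformly random $C$-subset of the list.

A request for $f$ is *admissible* if $f$ is on the current lists of at least $K/8$ BSs covering the user. During each step, the source repeatedly issues the first admissible request, in a fixed order, that the policy would miss. The step ends when there is no such request, or when $N$ requests have been issued in the round. Once this budget is exhausted, the remaining steps have no requests.

The benchmark makes at most
$$\sum_{j=1}^KC\beta^j\beta^{K-j+1}=\frac N{20R}$$
insertions per round. Given the lists, the requests are independent of its random subsets. It therefore misses each request with conditional probability at most $(1-1/(128k))^{K/8}\le1/(20R)$. Its expected traffic per round is at most $N/(10R)$.

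We show that the policy's expected traffic in a round exceeds $N/10$, from any initial state. Repeating the round then defeats any ratio below $R$ and any additive constant. For a deterministic policy, fixing a suitable outcome of the source's randomness gives a fixed request sequence.

Suppose, for a contradiction, that the policy's expected traffic in the round is at most $N/10$.

### B. Scores

Fix a content $f$. A *branch* of a node $v$ is the sequence of nodes strictly below $v$ on a path from $v$ to a leaf. It is *free* if none of its nodes holds $f$ in the policy's placement.

The *score* $S_t(v)$ is the largest integer $s\ge0$ with the following property. Take the placement and the lists at the end of step $t$, and add copies of $f$ at any $r$ or fewer nodes strictly below $v$. Then $v$ still has a free branch on which at least $s$ lists contain $f$. If there is no such $s$, the score is $-\infty$. Leaves have score $0$.

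Independently of the run and of each other, choose uniformly:

- a content $f$;
- a root-to-leaf path $v_0,\dots,v_K$;
- a step $t$ all of whose $K$ digits are nonzero.

Put $\tau_0=t$. For $j\ge1$, let $\tau_j$ be the last step before the $j$-period containing $t$. Since the digits are nonzero, $\tau_{j-1}$ lies in that $j$-period, and the lists at levels greater than $j$ are the same at steps $\tau_j$ and $\tau_{j-1}$. Define
$$\sigma_j=S_{\tau_j}(v_j),\qquad\text{so that }\sigma_K=0 .$$
We will show that these scores tend to increase towards the root.

Fix $j\in\{1,\dots,K\}$. For a child $u$ of $v_{j-1}$, write $s(u)=S_{\tau_j}(u)$. Let $\chi(u)$ indicate that $f$ is on the list of $u$ during the $j$-period of $t$. Call $u$ *spoiled* if it holds $f$ at the end of step $\tau_{j-1}$, or if $f$ is inserted more than $r$ times strictly below $u$ during that $j$-period.

The content $f$ is uniform, so $v_j$ holds it with probability at most $kC/F$. The triple formed by $f$, $v_j$ and the $j$-period is uniform over
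$$F\beta^j(\beta-1)^{K-j+1}\ge F\beta^{K+1}/2$$
possibilities, and each insertion counts for at most one of them. Markov's inequality gives
$$\Pr(v_j\text{ is spoiled})\le\frac{kC}F+\frac{N/10}{rF\beta^{K+1}/2}\le\frac1{64K}. \tag{8}$$

**Lemma A.1.** *At most $r$ unspoiled children $u$ of $v_{j-1}$ satisfy $s(u)+\chi(u)>\sigma_{j-1}$.*

*Proof.* Suppose there are $r+1$ such children, and let $s>\sigma_{j-1}$ be the least of their values $s(u)+\chi(u)$. Add any $r$ or fewer copies below $v_{j-1}$ to the placement at the end of step $\tau_{j-1}$. For one of these children $u$, neither $u$ nor any node below it receives an added copy.

As $u$ is unspoiled, at most $r$ copies have appeared strictly below it since the end of step $\tau_j$. The lists there have not changed. By the definition of $s(u)$, it has a free branch with at least $s(u)$ lists containing $f$. The node $u$ itself holds no copy, so adding it gives a free branch of $v_{j-1}$ with at least $s$ such lists. Thus $\sigma_{j-1}\ge s$, a contradiction. ∎

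### C. The score grows at a constant fraction of the levels

Call level $j$ a *drop* if $\sigma_{j-1}<\sigma_j$, and a *tie* if $\sigma_{j-1}=\sigma_j>-\infty$.

Given the run, $f$, $t$ and $v_{j-1}$, the node $v_j$ is a uniformly random child. By (8) and Lemma A.1,
$$\Pr(j\text{ is a drop})\le\frac1{64K}+\frac r\beta=\frac1{32K}. \tag{9}$$

To bound ties, let $\mathcal M$ be the set of children sharing a value of $s(\cdot)$ taken by more than half of the children, if such a value exists. Let $\mathcal E$ be the event that it exists, is finite and equals $\sigma_{j-1}$. Outside $\mathcal E$, at most half of the children would give a tie. Hence
$$\Pr(j\text{ is a tie})\le\frac12+\Pr(\mathcal E).$$

Let $X$ be the number of spoiled children. On $\mathcal E$, Lemma A.1 implies
$$\sum_{u\in\mathcal M}\chi(u)\le r+X. \tag{10}$$

Given $f$, $t$ and $v_{j-1}$, the set $\mathcal M$ is determined at the end of step $\tau_j$. The lists defining $\chi$ are drawn in the following step. Conditionally on the run up to the end of step $\tau_j$, the $\chi(u)$ are therefore independent with mean $1/K$. When $\mathcal M$ exists, the left side of (10) is binomial with mean $\mu\ge\beta/(2K)=32r$. By Chebyshev's inequality, it is at most $16r$ with probability at most $4/\mu\le1/8$.

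By (8), $\mathbb EX\le\beta/(64K)=r$, so $\Pr(X>15r)\le1/15$. Inequality (10) requires one of these two events. Consequently
$$\Pr(j\text{ is a tie})\le\frac12+\frac18+\frac1{15}<\frac34. \tag{11}$$

By (9), a drop occurs at some level with probability at most $1/32$. By (11) and Markov's inequality, there are more than $7K/8$ ties with probability at most $6/7$. So with probability at least
$$1-\frac1{32}-\frac67>\frac1{10},$$
there is no drop and there are at most $7K/8$ ties. Starting from $\sigma_K=0$, the score then increases by at least one at $K/8$ or more levels, and $\sigma_0\ge K/8$.

On this event, some admissible request for $f$ would still be a miss at the end of step $t$. The step can have ended only because the budget was exhausted. Every request issued was a miss, so the policy has missed $N$ times. Its expected traffic exceeds $N/10$, a contradiction. ∎
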